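# Doubling Geodesic Spaces Not Stretched by the ℓᵖ Wasserstein Transform, p > 1, Are Rectifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a one-sided bound on the Wasserstein transform forces a dataset to be made of manifold-like pieces. Let $X$ be a compact geodesic space with a doubling probability measure, and let $p>1$. If the $\ell^p$ Wasserstein transform at scale $\varepsilon$ stretches distances by at most a factor $1+o(1)$ as $\varepsilon\to0$, then the space is rectifiable, and at almost every point its tangent is a finite-dimensional normed space. This holds for the truncation, Epanechnikov and Gaussian kernels, and for every symmetric kernel satisfying certain size and continuity bounds. The hypothesis is an $\ell^p$ version of a lower bound on Ollivier's Ricci curvature. No Hilbertian structure, dimension, density bound or rate of convergence is assumed. Applied to the heat kernel, the theorem recovers the rectifiability of compact $\mathrm{RCD}(\kappa,N)$ spaces. We also show that the statement fails for $p=1$.

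## 1. Introduction

Optimal transport gives a way to speak of Ricci curvature without coordinates. On a Riemannian manifold, a lower Ricci bound says that small balls are not much farther apart, in Wasserstein distance, than their centers (von Renesse & Sturm, 2005; Ollivier, 2009).

The Wasserstein transform (WT) of Mémoli et al. (2019) turns this comparison into an operation on data. It replaces the distance between two points by the Wasserstein distance between their neighborhoods. Points with structurally different neighborhoods are pushed apart, while smooth regions change very little. The authors single out the link with Ricci flow, the exponents $p>1$, and other localization operators as directions for further study.

We ask what can be said about a dataset in which the transform finds nothing to push apart. Does this curvature bound by itself imply a form of the manifold hypothesis? We show that it does, for doubling measures on compact geodesic spaces and $p>1$ (Theorem 4.1). Up to a null set, the data is a countable union of bi-Lipschitz copies of subsets of Euclidean spaces, and on each piece the measure has a density.

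The closest earlier results concern heat flow. Rectifiability was proved for Ricci limit spaces by Cheeger & Colding (2000) and for $\mathrm{RCD}(\kappa,N)$ spaces by Mondino & Naber (2019). Absolute continuity of the measure in the latter case is due to De Philippis et al. (2017), Kell & Mondino (2018) and Gigli & Pasqualetto (2021). Carron et al. (2022) treat limits of manifolds under a Kato bound.

These results rest on a Laplacian, Bochner's inequality and a Hilbertian infinitesimal structure. None of these is available for a general localization operator. Normed spaces satisfy our hypothesis, although their own heat flow is not contractive unless the norm is Euclidean (Ohta & Sturm, 2012). The rectifiability theorems we know for non-Hilbertian curvature bounds use extra assumptions, such as unique tangents (Magnabosco & Rossi, 2025) or density bounds (Li, 2026). We know of no published structure theorem for curvature bounds defined through balls.

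Our proof borrows several ideas. The passage from transport bounds to gradient bounds is due to Kuwada (2010). We blow up a differentiability chart as in Cheeger (1999) and Cheeger et al. (2016). We differentiate the gradient bound at a function for which it is an equality, as Gigli (2013) does for heat flow. Rizzi & Stefani (2023) showed that a sharp heat flow gradient bound forces commutativity in sub-Riemannian tangents.

The main new ingredient replaces the splitting theorem. We extract a parallel transport from the optimal couplings and use it to straighten arbitrary paths. An induction over limits at infinity then shows that this transport exists in every tangent at almost every point.

## 2. Background on Transport and Differentiation

For probability measures $\mu,\nu$ on a metric space $(X,d)$ and $p\in[1,\infty]$, let
$$d_{W,p}(\mu,\nu):=\inf_\pi\|d\|_{L^p(\pi)},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. This quantity is nondecreasing in $p$.

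Balls $B(x,\rho)$ are closed. A measure $\alpha$ is *doubling* if there is $\Lambda$ with $0<\alpha(B(x,2\rho))\le\Lambda\,\alpha(B(x,\rho))$ for all $x$ and $\rho>0$. The doubling condition used by Mémoli et al. (2019) implies this one. Doubling measures satisfy the Lebesgue differentiation theorem.

**Definition 1.** The space $(X,d,\alpha)$ is *rectifiable* if, up to an $\alpha$-null set, it is a countable union of Borel sets $P_j$ such that $P_j$ is bi-Lipschitz to a subset of some $\mathbb R^{n_j}$ and $\alpha|_{P_j}$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^{n_j}$.

For a Lipschitz function $f$, put
$$D^\pm f(x,\rho):=\frac1\rho\sup_{y\in B(x,\rho)}\pm\big(f(y)-f(x)\big),\qquad |\nabla f|(x):=\limsup_{\rho\to0}\max_\pm D^\pm f(x,\rho).$$

A *chart* is a Borel set $U$ together with a Lipschitz map $\varphi:X\to\mathbb R^n$, $n\ge0$, having the following property. For every Lipschitz $f$ and almost every $x\in U$ there is a unique linear functional $df(x)$, measurable in $x$, with
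$$f(y)-f(x)=df(x)\big(\varphi(y)-\varphi(x)\big)+o(d(x,y)).$$
For almost every $x\in U$, the formula $\|\ell\|_x:=|\nabla(\ell\circ\varphi)|(x)$ then defines a norm on linear functionals $\ell$. Moreover $|\nabla f|(x)=\|df(x)\|_x$ almost everywhere on $U$.

We use three known theorems. In each of them $X$ is compact.

**Theorem 2.1** (Lisini, 2007). *Let $1<p<\infty$, and let $t\mapsto\mu_t$ be an $L$-Lipschitz curve for $d_{W,p}$ on a compact interval. There is a random absolutely continuous curve $\Gamma$ in $X$ such that $\Gamma_t$ has law $\mu_t$ for all $t$, and whose metric speed satisfies $\mathbb E|\dot\Gamma_t|^p\le L^p$ for almost all $t$.*

**Theorem 2.2** (Keith, 2004). *Let $\alpha$ be doubling. Suppose that every Lipschitz $f$ satisfies $|\nabla f|(x)=\liminf_{\rho\to0}\max_\pm D^\pm f(x,\rho)$ almost everywhere. Then countably many charts cover $X$ up to a null set.*

**Theorem 2.3** (De Philippis et al., 2017). *If countably many charts cover $X$ up to a null set, then $\varphi_\#(\alpha|_U)$ is absolutely continuous with respect to Lebesgue measure for each chart $(U,\varphi)$.*

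## 3. The Wasserstein Transform and Its Stretch

Throughout Sections 3 and 4, $(X,d)$ is compact and geodesic, and $\alpha$ is a doubling probability measure on it.

### 3.1. Admissible Localization Operators

We only need the dyadic scales $\varepsilon=1,\frac12,\frac14,\dots$. For each of them let $w_\varepsilon\ge0$ be a symmetric Borel function on $X\times X$. The *localized measure* at $x$ is
$$m_x^\varepsilon:=\frac{w_\varepsilon(x,\cdot)\,\alpha}{Z_\varepsilon(x)},\qquad Z_\varepsilon(x):=\int w_\varepsilon(x,y)\,d\alpha(y)\in(0,\infty).$$

**Definition 2.** The localization is *admissible* if there are $C_0,\beta>0$ such that, for all $x,y,\varepsilon$:

- **(L1)** $C_0^{-1}\mathbf 1_{\{d(x,y)\le\varepsilon/2\}}\le\alpha(B(x,\varepsilon))\,\dfrac{w_\varepsilon(x,y)}{Z_\varepsilon(x)}\le C_0\,e^{-d(x,y)/\varepsilon}$;
- **(L2)** $\|m^\varepsilon_x-m_y^\varepsilon\|_{TV}\le C_0\,(d(x,y)/\varepsilon)^\beta$;
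- **(L3)** $Z_\varepsilon(y)\le C_0\,(1+d(x,y)/\varepsilon)^{C_0}Z_\varepsilon(x)$.

**Remark 3.1 (The standard kernels).** Let $w_\varepsilon=K(d/\varepsilon)$, where $K(t)$ is the truncation kernel $\mathbf 1_{[0,1]}(t)$, the Epanechnikov kernel $\max(1-t,0)$, or the Gaussian kernel $e^{-t^2/2}$. All three are admissible.

Indeed, by doubling, $Z_\varepsilon(x)$ is comparable to $\alpha(B(x,\varepsilon))$, which gives (L1) and (L3). For the last two kernels, $|K'(t)|\le Ce^{-t}$ gives (L2) with $\beta=1$. For truncation, (L2) follows from the estimate
$$\alpha\big(B(x,\rho)\setminus B(x,(1-\delta)\rho)\big)\le C\delta^\beta\alpha(B(x,\rho)),$$
which holds in every doubling geodesic space (Buckley, 1999).

Write $A_\varepsilon f(x):=\int f\,dm_x^\varepsilon$. Summing (L1) over annuli and using doubling gives
$$\int e^{d(x,y)/(2\varepsilon)}\,dm_x^\varepsilon(y)\le C,\qquad\text{and hence}\qquad|A_\varepsilon f-f|\le C\varepsilon\operatorname{Lip}(f).\tag{1}$$

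### 3.2. The Stretch of the Transform

**Definition 3.** The $\ell^p$ Wasserstein transform at scale $\varepsilon$ is the pseudometric $d_\alpha^{\varepsilon,p}(x,y):=d_{W,p}(m_x^\varepsilon,m_y^\varepsilon)$. Its *stretch* is
$$\lambda_p(\varepsilon):=\sup_{x\ne y}\frac{d_\alpha^{\varepsilon,p}(x,y)}{d(x,y)}.$$

Since $d_{W,1}\le d_{W,p}$, we have $\operatorname{Lip}(A_\varepsilon f)\le\lambda_p(\varepsilon)\operatorname{Lip}(f)$.

**Remark 3.2 (Stretch and Ricci curvature).** Ollivier's curvature of a pair of points is $1-d^{\varepsilon,1}_\alpha/d$. Consider local truncation of the volume of a Riemannian $n$-manifold, and two nearby points in a unit direction $v$. Their curvature is $\varepsilon^2\operatorname{Ric}(v,v)/(2(n+2))$ to leading order (Ollivier, 2009). A lower Ricci bound thus corresponds to $\lambda_1(\varepsilon)\le1+O(\varepsilon^2)$. Our hypothesis is stronger in using $p>1$, and weaker in replacing $O(\varepsilon^2)$ by $o(1)$.

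## 4. Rectifiability Under a Bound on the Stretch

**Theorem 4.1 (Rectifiability).** *Let $(X,d)$ be a compact geodesic space, $\alpha$ a doubling probability measure on it, and $p\in(1,\infty]$. Suppose that some admissible localization satisfies*
$$\limsup_{\varepsilon\to0}\lambda_p(\varepsilon)\le1.$$
*Then:*

1. *The space $(X,d,\alpha)$ is rectifiable. For every $\eta>0$, the pieces can be chosen $(1+\eta)$-bi-Lipschitz to subsets of finite-dimensional normed spaces.*
2. *For $\alpha$-almost every $x$, the pointed spaces $(X,d/\rho,x)$ converge in the Gromov–Hausdorff sense, as $\rho\to0$, to a finite-dimensional normed space.*

We give two consequences before the proof. The first applies to sequences of finite datasets, which need not be geodesic.

**Corollary 4.2 (Limits of datasets).** *Use the Epanechnikov or Gaussian kernel, let $1<p<\infty$, and let $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Let compact spaces $(X_j,d_j,\alpha_j)$ with fully supported probability measures converge, in the measured Gromov–Hausdorff sense, to a compact geodesic space $(X,d,\alpha)$ with $\alpha$ doubling. Suppose that for each dyadic $\varepsilon$,*
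$$\limsup_{j\to\infty}\ \sup_{x,y\in X_j}\Big(d_{\alpha_j}^{\varepsilon,p}(x,y)-(1+\omega(\varepsilon))\,d_j(x,y)\Big)\le0.$$
*Then $(X,d,\alpha)$ is rectifiable.*

*Proof.* The kernel is continuous and $\alpha$ has full support, so localized measures at converging points converge weakly. Hence $\lambda_p(\varepsilon)\le1+\omega(\varepsilon)$ on $X$. Apply Remark 3.1 and Theorem 4.1. ∎

The second consequence is known. We include it to show the reach of the theorem.

**Corollary 4.3.** *Compact $\mathrm{RCD}(\kappa,N)$ spaces with $N<\infty$ are rectifiable.*

*Proof.* These spaces are geodesic and doubling. Let $w_\varepsilon$ be the heat kernel at time $\varepsilon^2$. Then $Z_\varepsilon=1$, and (L1) and (L2) follow from the two-sided Gaussian bounds and the gradient bound of Jiang et al. (2016). Contraction of the heat flow gives $\lambda_2(\varepsilon)\le e^{-\kappa\varepsilon^2}$ (Ambrosio et al., 2014). ∎

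### 4.1. The Proof of Theorem 4.1

**Setup.** We may assume that $p<\infty$ and that $X$ has more than one point. Put $q:=p/(p-1)<\infty$. We only use scales small enough that $\lambda_p(\varepsilon)\le2$.

We first produce charts. The rest of the proof shows that their blow-ups are isometries.

**Claim 1.** *Let $f$ be Lipschitz and $\gamma:[0,L]\to X$ a unit speed geodesic. Then*
$$|A_\varepsilon f(\gamma_L)-A_\varepsilon f(\gamma_0)|\le\lambda_p(\varepsilon)\int_0^L\big(A_\varepsilon|\nabla f|^q(\gamma_t)\big)^{1/q}dt,\tag{2}$$
$$|\nabla A_\varepsilon f|\le\lambda_p(\varepsilon)\big(A_\varepsilon|\nabla f|^q\big)^{1/q}.\tag{3}$$
*Moreover, for almost every $x$, both $D^+f(x,\rho)$ and $D^-f(x,\rho)$ tend to $|\nabla f|(x)$ as $\rho\to0$.*

*Proof of Claim 1.* Let $g(x):=\liminf_{\rho\to0}\min_\pm D^\pm f(x,\rho)$, so that $g\le|\nabla f|$. Every absolutely continuous curve $\Gamma$ satisfies
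$$|(f\circ\Gamma)'(t)|\le g(\Gamma_t)\,|\dot\Gamma_t|$$
wherever both derivatives exist. To see this, take $\sigma>|\dot\Gamma_t|$. For small $\rho$ the two points $\Gamma_{t\pm\rho/\sigma}$ lie in $B(\Gamma_t,\rho)$. At these points $f-f(\Gamma_t)$ equals $\pm(f\circ\Gamma)'(t)\rho/\sigma+o(\rho)$.

Apply Theorem 2.1 to $t\mapsto m^\varepsilon_{\gamma_t}$. By Hölder's inequality,
$$|A_\varepsilon f(\gamma_L)-A_\varepsilon f(\gamma_0)|\le\int_0^L\mathbb E\big[g(\Gamma_t)|\dot\Gamma_t|\big]dt\le\lambda_p(\varepsilon)\int_0^L\big(A_\varepsilon g^q(\gamma_t)\big)^{1/q}dt.\tag{4}$$
This gives (2). By (L2), $A_\varepsilon$ maps bounded functions to continuous ones, so (3) follows.

Now let $x$ be a Lebesgue point of $g^q$ and fix $\theta\in(0,1)$. For small $\rho$ choose a dyadic $\varepsilon\in[\theta\rho/2,\theta\rho]$. By (L1), doubling and (1),
$$\sup_{B(x,\rho)}|A_\varepsilon g^q-g(x)^q|\to0\qquad\text{as }\rho\to0.$$
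Applying (4) to geodesics from $x$, and then (1), yields $|\nabla f|(x)\le g(x)+C\theta\operatorname{Lip}(f)$. Let $\theta\to0$. ∎

**Blow-ups.** By Claim 1 and Theorem 2.2, countably many charts cover almost all of $X$. Fix one of them, $(U,\varphi)$, of dimension $n$. By the theorems of Lusin and Egorov, almost all of $U$ is a countable union of compact sets $S$ such that:

- the norm $\|\cdot\|_y$ depends continuously on $y\in S$;
- for each $\ell$, $D^\pm(\ell\circ\varphi)(y,\rho)\to\|\ell\|_y$ uniformly in $y\in S$.

It suffices to arrange the second property for a countable dense set of $\ell$, since both sides are uniformly Lipschitz in $\ell$.

Fix such an $S$ and a density point $x\in S$. Let $E$ be $\mathbb R^n$ with the norm dual to $\|\cdot\|_x$. We write $\|\cdot\|$ for the norms of both $E$ and $E^*$.

A *blow-up sequence* consists of points $x_i\to x$ and dyadic numbers $\varepsilon_i\to0$ such that
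$$\frac{\alpha(B(x_i,R\varepsilon_i)\setminus S)}{\alpha(B(x_i,\varepsilon_i))}\to0\qquad\text{for every }R.\tag{5}$$
The choice $x_i=x$ always qualifies. Put
$$X_i:=(X,d/\varepsilon_i,x_i),\qquad\alpha_i:=\frac{\alpha}{\alpha(B(x_i,\varepsilon_i))},\qquad\varphi_i:=\frac{\varphi-\varphi(x_i)}{\varepsilon_i}.$$
On $X_i$, distances, balls and slopes refer to the rescaled metric. For $r\in2^{\mathbb Z}$, the symbols $m^r_y$, $A_r$ and $Z_r$ refer to the original scale $r\varepsilon_i$.

By Gromov's compactness theorem, (1) and the Arzelà–Ascoli theorem, we can pass to a subsequence along which:

- $X_i$ converges to a proper geodesic pointed space $Y$;
- $\varphi_i$ converges to a map $\psi:Y\to E$;
- for every $r$, $m^r_{y_i}$ converges in $d_{W,p}$ to a measure $m^r_y$ on $Y$ whenever $y_i\to y$.

We call $Y$, with this data, a *blow-up*. The bounds (1) hold on $Y$, and
$$d_{W,p}(m_y^r,m_{y'}^r)\le d(y,y').\tag{6}$$
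The lower bound in (L1) and doubling give a constant $c>0$ with
$$m_y^r(B(z,\delta/2))\ge c\qquad\text{if }\delta=d(y,z)\text{ and }4\delta\le r\le8\delta.\tag{7}$$
If uniformly Lipschitz functions $f_i$ on $X_i$ converge to $f$ on $Y$, then $A_rf_i\to A_rf$ uniformly on bounded sets.

Blow-ups can be recentered. Given points $y_j\in Y$, a subsequence of $(Y,y_j)$, with the maps $\psi-\psi(y_j)$ and the measures $m^r$, converges to a blow-up. Indeed, approximate $y_j$ by a point of $X_{i(j)}$. If $i(j)$ grows fast enough, these points tend to $x$ in $X$ and satisfy (5), and the diagonal sequence has the same limits as $(Y,y_j)$.

**Convergence in measure.** For functions $u_i$ on $X_i$, say that $u_i\to0$ *in measure* if
$$\alpha_i\{y\in B(x_i,R):|u_i(y)|>\eta\}\to0\qquad\text{for all }R,\eta>0.$$
Write $u_i\preceq u_i'$ if $(u_i-u_i')_+\to0$ in measure. By (L1) and (1),
$$u_i\text{ uniformly bounded and }u_i\to0\text{ in measure}\ \Longrightarrow\ A_ru_i\to0\text{ uniformly on bounded sets}.\tag{8}$$

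Let $df_i$ denote the differential with respect to $\varphi_i$ on $S$, extended by zero outside $S$. If the $f_i$ are uniformly Lipschitz, then the $df_i$ are uniformly bounded. By (5) and the continuity of the norms,
$$|\nabla f_i|-\|df_i\|\to0\quad\text{in measure}.\tag{9}$$

**Claim 2.** *Let $f_i\to f$ be uniformly Lipschitz, let $y_i\to y$, and let $a\ge0$. If $|\nabla f_i|\preceq a$ on $B(y_i,2\rho)$, then $|f(y')-f(y)|\le a\,d(y,y')$ whenever $d(y,y')<\rho$.*

*Proof of Claim 2.* Take $y_i'\to y'$. For large $i$, a geodesic from $y_i$ to $y_i'$ lies in $B(y_i,\rho)$. Along it, (8) and (1) give
$$A_r|\nabla f_i|^q\le a^q+Ce^{-\rho/(2r)}+o(1).$$
Apply (2), let $i\to\infty$, and then let $r\to0$. ∎

Applying Claim 2 to the functions $\ell\circ\varphi_i$ shows that $\psi:Y\to E$ is 1-Lipschitz.

**Distinguished directions.** The norm of $E^*$ is differentiable almost everywhere. Its derivatives span $E$, since otherwise the norm would be constant in some direction. So we can fix unit functionals $\ell_1,\dots,\ell_n$ and a basis $v_1,\dots,v_n$ of $E$ with
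$$\|\ell_k+\xi\|=1+\xi(v_k)+o(\|\xi\|).\tag{10}$$
Then $v_k$ is the only vector in the unit ball of $E$ on which $\ell_k$ equals $1$. Put $h_k:=\ell_k\circ\psi$.

By (5) and doubling, each $y\in Y$ is a limit of points of $S$. The second property of $S$ therefore gives $\max_{B(y,1)}\pm(h_k-h_k(y))=1$ for both signs. Concatenating geodesics, we obtain in every blow-up a unit speed line $\sigma:\mathbb R\to Y$ with
$$h_k(\sigma_t)=h_k(\sigma_0)+t.\tag{11}$$

Let $\mathcal G_k$ be the countable family of functions $A_{r_1}\cdots A_{r_j}h_k$, with $j\ge0$. By (6) and (1), each of them is 1-Lipschitz and differs from $h_k$ by a bounded function.

For $t\in\mathbb R$, write $y\xrightarrow{k,t}y'$ if
$$d(y,y')=|t|\quad\text{and}\quad g(y')-g(y)=t\ \text{ for all }g\in\mathcal G_k.$$
This relation is closed, and it is equivalent to $y'\xrightarrow{k,-t}y$. By the uniqueness property of $v_k$, it implies
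$$\psi(y')-\psi(y)=tv_k.\tag{12}$$
We say that direction $k$ is *parallel* in $Y$ if $y\xrightarrow{k,1}y'$ for at least one pair of points. The next claim spreads one such pair over the whole space.

**Claim 3.** *There is a constant $C_1$ with the following property. If $y\xrightarrow{k,t}y'$ and $z\in Y$, then some $z'$ satisfies $z\xrightarrow{k,t}z'$ and $d(y',z')\le C_1d(y,z)$.*

*Proof of Claim 3.* Suppose $t\ge0$. For $t<0$, replace $g$ by $-g$ and $t$ by $|t|$ below.

We may assume $\delta:=d(y,z)>0$. Choose a dyadic $r\in[4\delta,8\delta]$ and a $d_{W,p}$-optimal coupling $\pi$ of $m_y^r$ and $m_{y'}^r$. If $g\in\mathcal G_k$, then $A_rg\in\mathcal G_k$, so by (6),
$$t=\int\big(g(b')-g(b)\big)\,d\pi(b,b')\le\int d(b,b')\,d\pi\le\Big(\int d(b,b')^p\,d\pi\Big)^{1/p}\le t.$$
Equality holds throughout. Since $p>1$, we get $d(b,b')=t$ almost surely. Hence $b\xrightarrow{k,t}b'$ for $\pi$-almost every $(b,b')$.

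By (7), the event $d(b,z)\le\delta/2$ has probability at least $c$. By (1), the event $d(b',y')>C\delta$ has probability less than $c$ for a suitable constant $C$. So there is a pair $y_1\xrightarrow{k,t}y_1'$ with
$$d(y_1,z)\le\delta/2,\qquad d(y_1',y')\le C\delta.$$
Repeat the argument from this pair, stopping if the first point equals $z$. The first points converge to $z$, and the second points move a total distance of at most $2C\delta$. The claim follows because the relation is closed. ∎

Suppose that direction $k$ is parallel. Any point on a geodesic between two related points is related to both, because the functions $g$ are 1-Lipschitz. Moves with the same sign can also be concatenated. Together with Claim 3, this shows that for every $z$ and every $t$ there is $z'$ with $z\xrightarrow{k,t}z'$.

Moreover, the length of a move can be adjusted:
$$\text{if }z\xrightarrow{k,s}z'\text{ and }t\in\mathbb R,\text{ then }z\xrightarrow{k,t}z''\text{ for some }z''\text{ with }d(z',z'')\le|t-s|.\tag{13}$$
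If $s$ and $t$ have the same sign, shorten or extend the move. Otherwise any $z''$ with $z\xrightarrow{k,t}z''$ works.

**Claim 4 (Straightening).** *Suppose that all directions are parallel in $Y$, and let $y,z\in Y$. There is $M$ such that for every $N$ there is a chain $y=y_0,y_1,\dots,y_N=z$ with*
$$d(y_{j-1},y_j)\le\frac MN,\qquad\psi(y_j)=\psi(y)+\frac jN\big(\psi(z)-\psi(y)\big).$$

*Proof of Claim 4.* Start with equally spaced points on a geodesic. We correct the coordinates of $\psi(y_j)$ in the basis $v_1,\dots,v_n$, one at a time.

Suppose the current chain has steps at most $M'/N$. Let $t_j$ be the desired $k$th coordinate of $\psi(y_j)$ minus its current value. Then $t_0=t_N=0$ and $|t_j-t_{j-1}|\le CM'/N$, where $C$ depends only on $E$ and the basis.

Put $y_0':=y_0$, and suppose that $y_{j-1}\xrightarrow{k,t_{j-1}}y_{j-1}'$. Claim 3 moves the starting point of this pair to $y_j$, and (13) then changes its length to $t_j$. We obtain $y_j'$ with $y_j\xrightarrow{k,t_j}y_j'$ and
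$$d(y_{j-1}',y_j')\le(C_1+C)M'/N.$$

Since $t_N=0$, the new chain still ends at $z$. By (12), its $k$th coordinates are correct and the others are unchanged. After $n$ rounds the claim holds with $M=(C_1+C)^n\,d(y,z)$. ∎

Next we show that averaging commutes asymptotically with differentiation on the spaces $X_i$.

**Claim 5.** *Suppose that all directions are parallel in the limit $Y$ of the $X_i$. For uniformly Lipschitz $f_i$ and every $r$,*
$$d(A_rf_i)-A_r(df_i)\to0\quad\text{in measure}.$$

*Proof of Claim 5.* Fix $k$, and write $\ell=\ell_k$, $v=v_k$, $H_i=\ell\circ\varphi_i$ and $u_i=d(A_rH_i)$. We first show that $u_i(v)\to1$ in measure.

For $\tau\in(0,1)$ let $g_i:=(1-\tau)H_i+\tau A_rH_i$. Since $|\nabla H_i|\to1$ in measure, (3) and (8) give $|\nabla g_i|\preceq1$.

Choose a pair $y\xrightarrow{k,1}y'$ and points $y_i\to y$, $y_i'\to y'$. For every dyadic $R$, the functions $A_Rh_k$ and $A_RA_rh_k$ belong to $\mathcal G_k$. Hence
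$$A_Rg_i(y_i')-A_Rg_i(y_i)\to1.$$
By (2), there are points $z_i\in B(y_i,2)$ with $\liminf_iA_R|\nabla g_i|^q(z_i)\ge1$. By (8), $A_R\big[(|\nabla g_i|^q-1)_+\big](z_i)\to0$. It follows that
$$A_R\big[(1-|\nabla g_i|^q)_+\big](z_i)\to0.$$
The lower bound in (L1) now shows that $|\nabla g_i|\to1$ in measure on $B(z_i,R/2)$. Since $R$ is arbitrary, (9) gives
$$\|\ell+\tau(u_i-\ell)\|\to1\quad\text{in measure}.$$
By (10), the left side equals $1+\tau(u_i(v)-1)+o(\tau)$, uniformly in $i$ and in the point. As $\tau$ is arbitrary, $u_i(v)\to1$ in measure.

Now apply (3) to $H_i+\tau f_i$. Using (8), (9) and (10),
$$\begin{aligned}u_i(v)+\tau\,d(A_rf_i)(v)&\le\|dA_r(H_i+\tau f_i)\|\\&\preceq\big(A_r\|\ell+\tau\,df_i\|^q\big)^{1/q}\\&=1+\tau A_r(df_i)(v)+o(\tau).\end{aligned}$$
The error $o(\tau)$ is again uniform. Since $u_i(v)\to1$ in measure and $\tau$ is arbitrary, we get $d(A_rf_i)(v)\preceq A_r(df_i)(v)$. Replacing $f_i$ by $-f_i$ gives the opposite inequality. The claim follows because the $v_k$ form a basis. ∎

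**Claim 6.** *If all directions are parallel in $Y$, then $A_rh_k=h_k$ for all $r$ and $k$, and $\psi$ is an isometry of $Y$ onto $E$.*

*Proof of Claim 6.* Apply Claim 5 to $H_i=\ell_k\circ\varphi_i$. With (8) and (9), it gives $|\nabla(A_rH_i-H_i)|\to0$ in measure. By Claim 2, $A_rh_k-h_k$ equals a constant $a$ on $Y$.

We use the symmetry of the kernel to show that $a=0$. Let $\nu_i:=Z_r\alpha_i$ and $\chi:=e^{-d(x_i,\cdot)/R}$, with $R\ge4r$. Symmetry gives
$$\int\chi\,(A_rH_i-H_i)\,d\nu_i=-\frac12\iint\big(\chi(z)-\chi(y)\big)\big(H_i(z)-H_i(y)\big)\,dm_y^r(z)\,d\nu_i(y).$$
We have $|\chi(z)-\chi(y)|\le\chi(y)\,\frac{d(y,z)}R\,e^{d(y,z)/R}$. So by (1), the right side is at most $\frac{Cr^2}R\int\chi\,d\nu_i$ in absolute value, with $C$ independent of $i$ and $R$.

Fix $R$ and normalize $\chi\nu_i$ to a probability measure. By (L3) and doubling, its mass outside $B(x_i,T)$ tends to zero as $T\to\infty$, uniformly in $i$. The functions $A_rH_i-H_i$ are uniformly bounded and tend to $a$ uniformly on bounded sets. Hence $|a|\le Cr^2/R$. Letting $R\to\infty$ gives $a=0$.

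For the second assertion, fix $y,z\in Y$ and $r$. Let $f:=d(y,\cdot)$, and let $f_i\to f$ be distance functions on $X_i$. By (L2), the maps $G_i:=A_r(df_i)$ satisfy
$$\|G_i(b)-G_i(b')\|\le C\,(d(b,b')/r)^\beta.$$
Along a subsequence they converge to a map $G:Y\to E^*$. By (8) and (9), $\|G\|\le1$.

Let $b\in Y$ and $b_i\to b$. By Claim 5 and (9), for every $\rho>0$,
$$\big|\nabla\big(A_rf_i-G(b)\circ\varphi_i\big)\big|\preceq C(\rho/r)^\beta\qquad\text{on }B(b_i,2\rho).$$
Claim 2, with $\rho=2d(b,b')$, therefore gives for all $b,b'\in Y$
$$|A_rf(b')-A_rf(b)|\le\|\psi(b')-\psi(b)\|+Cr^{-\beta}d(b,b')^{1+\beta}.$$

Sum this inequality along the chain from Claim 4:
$$|A_rf(z)-A_rf(y)|\le\|\psi(z)-\psi(y)\|+Cr^{-\beta}M^{1+\beta}N^{-\beta}.$$
Let $N\to\infty$ and then $r\to0$. We obtain $d(y,z)\le\|\psi(z)-\psi(y)\|$. Since $\psi$ is 1-Lipschitz, it preserves distances. It is onto by (12), because moves of every length exist in every basis direction from every point. ∎

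It remains to remove the hypothesis of Claims 4–6.

**Claim 7.** *All directions are parallel in every blow-up.*

*Proof of Claim 7.* We prove the following statement by descending induction on $k$:

> If directions $1,\dots,k$ are parallel in a blow-up, then all directions are.

The case $k=n$ is trivial, and the case $k=0$ is the claim. Assume the statement for $k+1$, and let directions $1,\dots,k$ be parallel in $Y$.

Put $h=h_{k+1}$ and take a line $\sigma$ for $h$ as in (11). For $g\in\mathcal G_{k+1}$, the function
$$t\mapsto g(\sigma_t)-h(\sigma_t)$$
is bounded. It is also nonincreasing, because $g$ is 1-Lipschitz and $h$ increases at unit speed. Let $a_+(g)$ and $a_-(g)$ be its limits at $+\infty$ and $-\infty$.

Recenter $Y$ at $\sigma_j$ and let $j\to+\infty$ along a subsequence, obtaining a blow-up $Y^+$. Directions $1,\dots,k$ are parallel in $Y^+$, since moves of length one start at every point of $Y$, in particular at $\sigma_j$.

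The line $\sigma$ converges to a line in $Y^+$. Along this line, the function corresponding to $g-h$ is the constant $a_+(g)$, for every $g$. So direction $k+1$ is also parallel in $Y^+$. By the induction hypothesis all directions are, and Claim 6 gives $a_+(g)=0$.

Recentering at $\sigma_{-j}$ shows in the same way that $a_-(g)=0$. A monotone function with both limits zero vanishes. Thus $g=h$ along $\sigma$ for all $g\in\mathcal G_{k+1}$, and direction $k+1$ is parallel in $Y$ itself. The induction hypothesis now applies to $Y$. ∎

**End of the proof.** By Claims 6 and 7, $\psi$ is an isometry onto $E$ for every blow-up. Blow-ups are unbounded, so $n\ge1$.

Taking $x_i=x$ proves assertion 2 for dyadic scales. It follows for all scales, because $E$ is isometric to its rescalings.

We also obtain
$$\lim_{y\to x}\frac{\|\varphi(y)-\varphi(x)\|}{d(x,y)}=1.\tag{14}$$
Indeed, given $y_i\to x$, choose dyadic $\varepsilon_i$ with $1\le d(x,y_i)/\varepsilon_i<2$ and pass to a blow-up. Equation (14) holds at almost every $x\in U$, with a norm that depends on $x$.

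Fix $\eta>0$ and a countable dense family of norms $\mathcal N$ on $\mathbb R^n$. Let $U_{\mathcal N,j}$ be the Borel set of points $x\in U$ such that
$$(1+\eta)^{-1}d(x,y)\le\mathcal N\big(\varphi(y)-\varphi(x)\big)\le(1+\eta)\,d(x,y)\qquad\text{whenever }d(x,y)<1/j.$$
By (14), these sets cover almost all of $U$. Cut $U_{\mathcal N,j}$ into finitely many Borel pieces of diameter less than $1/j$. On each piece, $\varphi$ is a $(1+\eta)$-bi-Lipschitz map into $(\mathbb R^n,\mathcal N)$.

Finally, an $\mathcal H^n$-null subset of a piece has a Lebesgue-null image under $\varphi$. By Theorem 2.3 it is $\alpha$-null. This proves assertion 1. ∎

## 5. Examples

**Spaces that are not infinitesimally Hilbertian.** Give the torus $\mathbb R^n/\mathbb Z^n$ Haar measure and the metric induced by any norm. For each kernel of Remark 3.1, the localized measures are translates of one another, so $\lambda_p(\varepsilon)\le1$. Thus every finite-dimensional normed space occurs as a tangent in Theorem 4.1.

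The hypotheses are also preserved by products, with the metric $d_1+d_2$ and the product kernel, by Minkowski's inequality. So they hold for $\ell^1$ products of compact $\mathrm{RCD}(\kappa,N)$ spaces, which may be both singular and non-Hilbertian.

**The geodesic assumption cannot be dropped.** Give the circle the uniform measure and the metric $d^{2/3}$, where $d$ is arc length. Coupling by rotations gives $\lambda_p(\varepsilon)\le1$ for the Epanechnikov kernel. Balls of radius $\rho$ have measure comparable to $\rho^{3/2}$, so the measure is doubling but not rectifiable.

**Doubling cannot be dropped.** Give a countable product of circles Haar measure and the geodesic metric $(\sum_j4^{-j}d_j^2)^{1/2}$. Coupling by translations gives $\lambda_p(\varepsilon)\le1$ for local truncation. Balls of radius $\rho$ have measure $O(\rho^N)$ for every $N$, so every set of finite Hausdorff dimension is null.

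**The theorem fails for $p=1$.** On the circle with arc length, let $\alpha$ be the Riesz product
$$\prod_{j\ge1}\Big(1+\frac{\cos(4^j\theta)}{2\sqrt j}\Big)\frac{d\theta}{2\pi}.$$
This measure is singular, because its coefficients are not square summable (Zygmund, 1959, Chapter V).

Write $\alpha=Q_N\tau_N$, where $Q_N$ is the product of the first $N$ factors. The measure $\tau_N$ has period $2\pi4^{-N-1}$, and $|(\log Q_N)'|\le C4^N/\sqrt N$. Choose $N=N(\varepsilon)$ so that
$$4^N\varepsilon\to\infty,\qquad4^N\varepsilon/\sqrt N\to0.$$
On arcs of length $O(\varepsilon)$, the function $Q_N$ is then constant up to a factor $1+o(1)$, while $\tau_N$ has period $o(\varepsilon)$. So the normalized rescalings of $\alpha$ converge to Lebesgue measure, uniformly in the center. In particular, $\alpha$ is doubling and has no atoms. Being singular as well, it is not rectifiable.

Use the Epanechnikov kernel $K$. In rescaled coordinates, let $F_x$ be the distribution function of $m_x^\varepsilon$. The stretch for $p=1$ is at most $\sup_x\int|\partial_xF_x(t)|\,dt$. The derivative $\partial_xF_x(t)$ is a rational expression in integrals of bounded, compactly supported, piecewise continuous functions against the rescaled measure. Along any sequence of centers with $\varepsilon\to0$, it therefore converges boundedly to its value $-K(|t-x|)$ for Lebesgue measure.

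Since $\int K(|t|)\,dt=1$, we conclude that $\limsup_{\varepsilon\to0}\lambda_1(\varepsilon)\le1$. In this example the underlying set is smooth, and it is the absolute continuity of the measure that fails.

## 6. Conclusions

For doubling measures on compact geodesic spaces and $p>1$, we showed that an admissible Wasserstein transform with stretch at most $1+o(1)$ forces rectifiability and normed tangents almost everywhere. Equivalently, if such a dataset is not rectifiable, then every admissible $\ell^p$ transform stretches some pair of points by a fixed factor at arbitrarily small scales.

We have not settled the case $p=1$ under the quantitative bound $\lambda_1(\varepsilon)\le1+O(\varepsilon^2)$; the last example only rules out a statement without a rate. We also do not know whether $\lambda_p(\varepsilon)\le1+O(\varepsilon^2)$ forces all the pieces to have the same dimension.

## References

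Ambrosio, L., Gigli, N., and Savaré, G. Metric measure spaces with Riemannian Ricci curvature bounded from below. *Duke Math. J.*, 163, 2014.

Buckley, S. M. Is the maximal function of a Lipschitz function continuous? *Ann. Acad. Sci. Fenn. Math.*, 24, 1999.

Carron, G., Mondello, I., and Tewodrose, D. Limits of manifolds with a Kato bound on the Ricci curvature. II. Preprint, 2022.

Cheeger, J. Differentiability of Lipschitz functions on metric measure spaces. *Geom. Funct. Anal.*, 9, 1999.

Cheeger, J. and Colding, T. H. On the structure of spaces with Ricci curvature bounded below. III. *J. Differential Geom.*, 54, 2000.

Cheeger, J., Kleiner, B., and Schioppa, A. Infinitesimal structure of differentiability spaces, and metric differentiation. *Anal. Geom. Metr. Spaces*, 4, 2016.

De Philippis, G., Marchese, A., and Rindler, F. On a conjecture of Cheeger. In *Measure Theory in Non-Smooth Spaces*. De Gruyter, 2017.

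Gigli, N. The splitting theorem in non-smooth context. arXiv:1302.5555, 2013.

Gigli, N. and Pasqualetto, E. Behaviour of the reference measure on RCD spaces under charts. *Comm. Anal. Geom.*, 29, 2021.

Jiang, R., Li, H., and Zhang, H. Heat kernel bounds on metric measure spaces and some applications. *Potential Anal.*, 44, 2016.

Keith, S. A differentiable structure for metric measure spaces. *Adv. Math.*, 183, 2004.

Kell, M. and Mondino, A. On the volume measure of non-smooth spaces with Ricci curvature bounded below. *Ann. Sc. Norm. Super. Pisa*, 18, 2018.

Kuwada, K. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.*, 258, 2010.

Li, S. The measure contraction property and rectifiability. arXiv:2610.39083, 2026.

Lisini, S. Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. Partial Differential Equations*, 28, 2007.

Magnabosco, M. and Rossi, T. On the rectifiability of CD(K,N) and MCP(K,N) spaces with unique tangents. Preprint, 2025.

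Mémoli, F., Smith, Z., and Wan, Z. The Wasserstein transform. In *ICML*, 2019.

Mondino, A. and Naber, A. Structure theory of metric measure spaces with lower Ricci curvature bounds. *J. Eur. Math. Soc.*, 21, 2019.

Ohta, S. and Sturm, K.-T. Non-contraction of heat flow on Minkowski spaces. *Arch. Ration. Mech. Anal.*, 204, 2012.

Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256, 2009.

Rizzi, L. and Stefani, G. Failure of curvature-dimension conditions on sub-Riemannian manifolds via tangent isometries. *J. Funct. Anal.*, 285, 2023.

von Renesse, M.-K. and Sturm, K.-T. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.*, 58, 2005.

Zygmund, A. *Trigonometric Series*, Vol. I, 2nd edition. Cambridge University Press, 1959.
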